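# Testing N α-Vectors: The Cost of Finding the Best Belief in Finite-Horizon POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The POMDP solver α-min builds a compact value function by repeatedly searching for the belief at which its α-vectors fall furthest below their Bellman backup. We ask how many beliefs such a search must examine. Consider $d\ge4$ states, $N$ α-vectors with entries in $[0,1]$, and a precision $\epsilon\le1/128$. For solvers that access the model only through point-based backups, we prove that the optimal worst-case number of backups is

$$\binom{d+\kappa}{\kappa}^{\Theta(1)},\qquad \kappa=\left\lfloor\min\left\{N,\ \frac{\ln(e+\epsilon^2N)}{\epsilon^2},\ \frac d\epsilon\right\}\right\rfloor ,$$

with absolute constants in the exponent. The upper bound is deterministic and uses beliefs supported on $O(\kappa)$ states. The lower bound is unconditional and covers randomized solvers. It also applies to the number of hyperplanes in the mixed integer programs of α-min, however they are chosen. The upper bound gives a quasi-polynomial implementation of α-min at any fixed relative precision per time-step. Under a weak exponential time hypothesis, its exponent is nearly optimal even for solvers that read the whole model.

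## 1 Introduction

A manager is more likely to use a policy that can be read. This led Dujardin *et al.* [2015] to design α-min, which solves a finite-horizon Partially Observable Markov Decision Process (POMDP) with a prescribed number of α-vectors per time-step and bounds the resulting loss. Both the choice of vectors and the bound come from one procedure, Find Best Belief (FBB), which locates the belief where the current vectors are worst. Its published running time bound is exponential in the number of states and in the number of facets of an auxiliary polyhedron. Its authors expected that the bound could be improved, but not made polynomial.

That bound takes no advantage of the solution being small. We therefore ask: *is a value function with few α-vectors also easy to test, and how easy?* We determine the number of backups required, up to a constant factor in its logarithm, jointly in the number of states, the number of vectors and the precision. The numbers of actions and observations play no role.

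Section 2 recalls the setting. Section 3 formalizes the question and reviews related work. Section 4 gives the algorithm, and Section 5 gives the matching lower bounds. Section 6 discusses what remains open. Table 1 lists the notation. All proofs are in the supplementary material that follows the references.

## 2 POMDP Overview

A finite-horizon POMDP has states $S$, actions $A$, observations $O$ and time-steps $0,\dots,T-1$. Transitions and rewards may depend on time unless we call the POMDP stationary. We write $d=|S|$ and let $B$ be the simplex of beliefs. The optimal value functions satisfy $V_T=0$ and $V_t=BL(V_{t+1})$, where

$$BL(U)(b)=\max_{a\in A}\Big\{r_a\cdot b+\sum_{z\in O}p(z\mid a,b)\,U(b^{a,z})\Big\}$$

and $b^{a,z}$ is the updated belief. A finite set $\Gamma\subset\mathbb R^S$ of α-vectors defines $V_\Gamma(b)=\max_{\alpha\in\Gamma}\alpha\cdot b$. The operator $BL$ preserves this form [Smallwood and Sondik, 1973].

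Fix a time-step $t$. Let $\Gamma$ be the set of at most $N$ vectors chosen so far at $t$, and let $V=V_\Gamma$. Let $F$ be the result of applying $BL$ to the approximation chosen at $t+1$. The convex function $F$ may have exponentially many α-vectors, and those of $\Gamma$ are among them. A *backup at $b$* returns a maximizing vector $\bar\alpha(b)$, and hence $F(b)$, in polynomial time. Equation 6 of Dujardin *et al.* [2015] asks for a belief attaining

$$G=\max_{b\in B}\,\big(F(b)-V(b)\big).\tag{1}$$

The solver α-min adds the backup at that belief to $\Gamma$ and repeats. The sum of the final gaps over all time-steps bounds its loss.

FBB solves (1) to precision $\epsilon$ using an outer polyhedron

$$\tilde C^n=\{\alpha\ge0:\ \alpha\cdot b^i\le F(b^i),\ i=1,\dots,n\}.$$

A mixed integer linear program computes $\hat g=\max\{\alpha\cdot b-V(b):\alpha\in\tilde C^n,\ b\in B\}$. Hyperplanes are added until a stopping test guarantees $\hat g\le G+\epsilon$.

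The *span* of a vector is its largest entry minus its smallest. Unless stated otherwise, rewards are scaled so that every vector of $\Gamma$ has span at most 1, and $0<\epsilon\le1$.

## 3 Test set principle

**Definition 1.** *A* backup-based solver *receives $\Gamma$ and $\epsilon$, and accesses $F$ only through backups. It may choose them adaptively and at random. With probability at least $2/3$, it must return a belief $b$ with $F(b)-V(b)\ge G-\epsilon$.*

The simplest such solver examines a list of beliefs drawn up in advance.

**Definition 2.** *A finite set $X\subset B$ is an* $\epsilon$-test set *for $\Gamma$ if every convex function $F$ on $B$ satisfies*
$$\max_{X}(F-V)\ \ge\ \sup_{B}(F-V)-\epsilon .$$

Our answer is expressed through

$$\kappa=\left\lfloor\min\{N,\ \epsilon^{-2}\ln(e+\epsilon^2N),\ d/\epsilon\}\right\rfloor,\qquad \Lambda_k=\binom{d+k}{k}.$$

Each term in $\kappa$ corresponds to a test set. Our main result is that no backup-based solver beats the best of these three sets by more than a fixed power.

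Several lines of work are close to ours. The linear support algorithm of Cheng [1988] tests the vertices of $V$, which accounts for the first term. Lovejoy [1991] interpolates on regular grids, and the usual Lipschitz estimate for those grids accounts for the third. Exact backups of the whole value function are NP-hard [Littman *et al.*, 1995]. Dujardin *et al.* [2017] give further algorithms for choosing $N$ vectors.

Replacing a distribution by a small sample is a familiar device in game theory [Althöfer, 1994; Lipton *et al.*, 2003]. Dey *et al.* [2015] use it to approximate a polytope with few vertices by sparse inequalities. Their work is the closest geometric precedent. They bound the sparsity of the inequalities, for Euclidean error, with logarithmic factors separating their upper and lower bounds. Reis and Rothvoss [2022] sharpen the sample size using discrepancy theory. Our Lemma 1 is their bound in a form that preserves the mean, obtained by the halving method of Lovász *et al.* [1986].

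The main new work is the lower bound on the *number* of beliefs. Classical results count facets of exact descriptions [McMullen, 1970], or approximate arbitrary convex bodies with no budget $N$ [Dudley, 1974; Barvinok, 2014]. Covering number estimates of the kind studied by Carl [1985] do not supply the bound, because a test set need not be a cover. For one vector on two states, two beliefs form an exact test set, while a cover can need about $1/\epsilon$. We know of no earlier bound that is tight in $d$, $N$ and $\epsilon$ together.

## 4 A sparse-belief approach

Let $B_k$ be the grid of beliefs whose entries are multiples of $1/k$. It has at most $\Lambda_k$ elements, each supported on at most $k$ states.

Moving a belief to a nearby grid point could lower $F$ a great deal, since $N$ places no limit on the complexity of $F$. We instead write the belief as an average of grid points. Convexity then controls $F$, and only the $N$ known vectors have to be preserved.

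**Lemma 1.** *There is an absolute constant $K\ge1$ with the following property. For every $k\ge1$, each belief $b$ is a convex combination of beliefs $b'\in B_k$ that satisfy*
$$|\alpha\cdot(b'-b)|\le e_k:=\min\Big\{2K\sqrt{\ln(e+N/k)/k},\ \frac d{2k}\Big\}\quad\text{for all }\alpha\in\Gamma.$$

**Proposition 2.** *The following are $\epsilon$-test sets for $\Gamma$:*

1. *the beliefs at the vertices of $\{(b,v):b\in B,\ v\ge V(b)\}$;*
2. *the grid $B_k$ with $k=\lceil4K^2\epsilon^{-2}\ln(e+\epsilon^2N)\rceil$;*
3. *the grid $B_k$ with $k=\lceil d/\epsilon\rceil$.*

*The set corresponding to the smallest term in $\kappa$ can be listed in $\Lambda_\kappa^{O(1)}\operatorname{poly}(d,N)$ arithmetic operations. It has $\Lambda_\kappa^{O(1)}$ elements, each supported on $O(\kappa)$ states.*

**Algorithm 1** Sparse-FBB: solve Equation (1) to precision $\epsilon$

```
1: procedure SPARSE-FBB(Γ, ε)
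2:     X ← the test set selected in Proposition 2
3:     for b ∈ X do
4:         gap(b) ← ᾱ(b)·b − V(b)
5:     b* ← a maximizer of gap over X
6:     return gap(b*) + ε, b*
```

Like FBB, Algorithm 1 returns a number in $[G,G+\epsilon]$ and a belief whose gap is at least $G-\epsilon$.

**Theorem 3.** *Let rewards lie in an interval of length $\Delta>0$, and let $0<\epsilon_p\le T^2\Delta$. With Algorithm 1 in place of FBB, α-min with budget $N$ and precision $\epsilon_p$ takes*
$$\Lambda_\kappa^{O(1)}\operatorname{poly}(d,|A|,|O|,T,N)$$
*arithmetic operations, where $\kappa$ is evaluated at $\epsilon=\epsilon_p/(T^2\Delta)$. For fixed $\epsilon$, the first factor is $(d+1)^{O(\log 2N)}$.*

Lemma 1 also helps when a compact solution exists but is unknown. Define the interpolation

$$I_kf(b)=\min\Big\{\sum_i\lambda_if(b^i):\ b=\sum_i\lambda_ib^i,\ \lambda_i\ge0,\ b^i\in B_k\Big\}.$$

Set $U_T=0$ and $U_t=I_k\,BL(U_{t+1})$. These grid upper bounds are computed by linear programs with $|B_k|$ variables.

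**Proposition 4.** *Suppose that for every $t$ some set $\Gamma_t$ of at most $N$ vectors of span at most $\rho$ satisfies $V_{\Gamma_t}\le V_t\le V_{\Gamma_t}+\delta$. Then*
$$V_0\le U_0\le V_0+T(\delta+\rho e_k).$$

Thus the grid resolution needed for a compact value function is bounded independently of the number of states.

## 5 Hard instances

A belief $b$ *exposes* a vector $\alpha$ if $\alpha\cdot b\ge V(b)$. Suppose that $\alpha$ is the only vector of $F$ missing from $\Gamma$. A backup reveals nothing about it unless the belief exposes it. We therefore build many possible missing vectors, of which each belief exposes very few.

The first tool uses few α-vectors to penalize every departure from the uniform distribution $u$ on $[k]=\{1,\dots,k\}$.

**Lemma 5.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Suppose that $0<\eta\le1/16$ and*
$$1\le k\le c_0\min\{N,\ \eta^{-2}\ln(e+\eta^2N)\}.$$
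*Then there are at most $N$ vectors $g\in[-\frac14,\frac14]^k$ such that every distribution $p$ on $[k]$ satisfies*
$$\max_g\,g\cdot p\ge\eta\|p-u\|_1,\qquad\text{and each }g\text{ satisfies }g\cdot u=0.\tag{2}$$

When $\kappa=O(d)$, we divide the states into $k$ classes and hide one state in each. The penalty forces a useful belief to weight the classes almost equally, so it has to guess many of the hidden states at once. When $\kappa$ is much larger than $d$, there are too few states for this. We then hide information in the numerical values of the belief, using Hadamard coordinates and a product of polygons.

**Proposition 6.** *There is an absolute constant $c>0$ with the following property. For $d\ge4$, $N\ge1$ and $0<\epsilon\le1/128$, there are a set $\Gamma\subset[0,1]^S$ of at most $N$ vectors, a finite family $\mathcal H\subset[0,1]^S$, and a number $W\ge\max\{d,\Lambda_\kappa^c\}$ such that:*

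1. *every vector of $\mathcal H$ exceeds $V_\Gamma$ by more than $\epsilon$ at some belief;*
2. *every belief exposes at most a fraction $1/W$ of $\mathcal H$.*

This yields the main result.

**Theorem 7.** *Let $d\ge4$, $N\ge1$ and $0<\epsilon\le1/128$. Over instances with $d$ states and at most $N$ vectors in $[0,1]^S$, the least worst-case number of backups of a backup-based solver is*
$$\binom{d+\kappa}{\kappa}^{\Theta(1)}.$$
*The constants are absolute, and Algorithm 1 attains the bound.*

Three special cases show what the formula says.

- If $N\le\epsilon^{-2}$ and $d\ge N^2$, the cost is $d^{\Theta(N)}$. Allowing an error $\epsilon$ saves at most a constant factor in the exponent over exact vertex enumeration.
- If $N\ge\epsilon^{-4}$ and $d\ge\kappa^2$, the cost is $d^{\Theta(\epsilon^{-2}\log N)}$.
- If $\min\{N,1/\epsilon\}\ge d^2$, the cost is $\min\{N,1/\epsilon\}^{\Theta(d)}$.

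The same constructions settle two related questions. Let $C_\Gamma=\{\alpha\in\mathbb R^S:\alpha\cdot b\le V_\Gamma(b)\text{ for all }b\in B\}$.

**Theorem 8.** *Under the assumptions of Theorem 7, the following hold in the worst case.*

1. *The least number of halfspaces whose intersection lies between $C_\Gamma$ and $C_\Gamma+\epsilon\mathbf1$ is $\Lambda_\kappa^{\Theta(1)}$.*
2. *FBB needs $\Lambda_\kappa^{\Omega(1)}$ hyperplanes, however it selects them, even on an instance with $G=0$.*
3. *The least support size of a belief whose gap is at least $G-\epsilon$ is $\Theta(\min\{d,\kappa\})$.*

Part 1 is an approximate counterpart, in the maximum norm, of the Upper Bound Theorem for polytopes.

A solver that reads the transition matrices is not covered by Definition 1. To treat it we use the following hypothesis.

> **(H)** For no $\delta>0$ can 3-SAT with $M$ clauses be decided in time $O(2^{M^{1-\delta}})$.

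This is a weak form of the exponential time hypothesis. It is unaffected by the recently announced refutation of the original form; see Brunner *et al.* [2026].

**Theorem 9.** *Assume (H), and fix an integer $\theta\ge0$. There is a family of stationary POMDPs with $T=2$, given with sets $\Gamma$ and precisions $\epsilon=\Theta((\log L)^{-\theta})$, where $L$ is the input size, with the following properties.*

1. *For no $\delta>0$ can $G=0$ be distinguished from $G>\epsilon$ on this family in time $L^{O((\epsilon^{-2}\log L)^{1-\delta})}$.*
2. *Each $\Gamma$ consists of the first $|\Gamma|$ vectors that α-min selects, at precision $\epsilon$, from a specified initial belief.*

Algorithm 1 makes this distinction in time $L^{O(\epsilon^{-2}\log L)}$. The case $\theta=0$ rules out polynomial time at a constant precision, under (H). The reduction follows a known pattern in which clauses are grouped and a zero-sum penalty enforces uniformity [Aaronson *et al.*, 2014; Braverman *et al.*, 2015].

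## 6 Discussion

A compact value function can be tested on sparse beliefs, and $\kappa$ determines both how sparse they can be and how many are needed. This replaces the exponential bound for FBB by one that is optimal up to a fixed power among backup-based solvers. It also confirms, under (H), the expectation of Dujardin *et al.* [2015] that no polynomial bound exists.

These are worst-case results, and we report no experiments. The constants in the exponent are not optimized, and FBB may well be faster than Algorithm 1 on small problems. We do not know whether some rule for generating facets makes FBB itself meet the upper bound. For solvers that read the whole model, the lower bound is conditional, loses a power $1-\delta$ in the exponent, and covers only the parameter range of Theorem 9.

| Notation | Description |
|---|---|
| $d$, $N$, $\epsilon$ | Number of states, vector budget, precision |
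| $\Gamma$, $V$ | Current α-vectors and their value function |
| $F$, $G$ | Backed-up value function and largest gap |
| $B_k$ | Beliefs whose entries are multiples of $1/k$ |
| $\kappa$ | $\lfloor\min\{N,\epsilon^{-2}\ln(e+\epsilon^2N),d/\epsilon\}\rfloor$ |
| $\Lambda_k$ | $\binom{d+k}{k}$ |

Table 1: Notation.

## Supplementary material: proofs

We use two published results throughout.

- **Spencer's theorem** [Spencer, 1985]. There is an absolute $K\ge1$ such that every $N\times n$ matrix $Y$ with entries in $[-1,1]$ admits $x\in\{\pm1\}^n$ with $\|Yx\|_\infty\le K\sqrt{n\ln(e+N/n)}$. The case $N<n$ follows from the usual statement by adding zero rows.
- **The ε-net theorem** [Haussler and Welzl, 1987; Blumer *et al.*, 1989]. For any finitely supported distribution on $\mathbb R^k$ and $0<\pi\le1/2$, some $O((k/\pi)\ln(1/\pi))$ points of the support meet every closed halfspace of probability at least $\pi$.

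We also need some elementary estimates. The first follows from $\Lambda_k=\prod_{i\le d}(1+k/i)$ and Bernoulli's inequality, and the others are standard:

$$\Lambda_{k'}\le\Lambda_k^{a}\ \ (k'\le ak,\ a\ge1),\qquad \Lambda_k\le\big(e(1+d/k)\big)^k,\qquad \Lambda_k\le\big(e(1+k/d)\big)^d.\tag{3}$$

Finally, since $y^2-e\ge y$ for $y\ge3$,

$$3\le y\le\sqrt{e+x}\quad\Longrightarrow\quad y\le x.\tag{4}$$

### Proof of Lemma 1

First let $b\in B_{2n}$, viewed as a list of $2n$ states with repetition. Arrange the list in pairs $(s_j,s_j')$, pairing equal states whenever possible. At most $d/2$ pairs contain distinct states.

Apply Spencer's theorem to $Y_{\alpha j}=\alpha(s_j)-\alpha(s_j')\in[-1,1]$. Writing $\mathbf e_s$ for the belief concentrated on $s$, put

$$b^\pm=b\pm\frac1{2n}\sum_jx_j(\mathbf e_{s_j}-\mathbf e_{s'_j}).$$

Each of $b^+$ and $b^-$ keeps one state from every pair, so both lie in $B_n$. Their average is $b$. For every $\alpha\in\Gamma$,

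$$|\alpha\cdot(b^\pm-b)|\le\min\Big\{\frac K2\sqrt{\frac{\ln(e+N/n)}n},\ \frac d{4n}\Big\}.$$

For $b\in B_{k2^J}$, apply this splitting recursively with $n=k2^{J-1},\dots,2k,k$. Since $\sum_{i\ge0}2^{-i/2}<4$ and $\sum_{i\ge0}2^{-i}=2$, the accumulated error is at most $e_k$.

An arbitrary $b$ is a limit of beliefs in $\bigcup_JB_{k2^J}$. Pass to a subsequence along which the weights on the finite set $B_k$ converge. Every point with positive limiting weight satisfies the required inequalities by continuity. ∎

### Proof of Proposition 2

It suffices to write each $b$ as a convex combination $\sum_i\lambda_ib^i$ of points of $X$ with $\sum_i\lambda_iV(b^i)\le V(b)+\epsilon$. Convexity of $F$ then gives

$$F(b)-V(b)\le\sum_i\lambda_i\big(F(b^i)-V(b^i)\big)+\epsilon.$$

For set 1, the point $(b,V(b))$ is a convex combination of vertices plus a nonnegative vertical displacement. The condition therefore holds with no error. The polyhedron lies in an affine space of dimension $d$ and is defined by at most $d+N$ inequalities. Each vertex is determined by $d$ tight inequalities, so all vertices are found by solving at most $\Lambda_N$ linear systems. At most $N$ of those $d$ inequalities come from $\Gamma$. Hence at least $d-N$ coordinates of the belief vanish.

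For sets 2 and 3, Lemma 1 gives the condition as soon as $e_k\le\epsilon$. This is immediate for set 3. For set 2 it follows from $k\ge\epsilon^{-2}$, which gives $N/k\le\epsilon^2N$.

For the selected set, the relevant parameter, $N$ or $k$, is $O(\kappa)$. The size bound follows from (3). ∎

### Proof of Theorem 3

Every α-vector has span at most $T\Delta$. Each call requires precision $\epsilon_p/(T-1)$. After division by $T\Delta$, precision $\epsilon_p/(T^2\Delta)$ is therefore sufficient. There are at most $TN$ calls, each costing $\Lambda_\kappa^{O(1)}$ backups. Finally, $\Lambda_\kappa\le(d+1)^\kappa$. ∎

### Proof of Proposition 4

Both $I_k$ and $BL$ are monotone and commute with adding constants. Convexity gives $V_t\le I_kV_t$. Lemma 1, rescaled by $\rho$, gives

$$I_kV_t\le I_kV_{\Gamma_t}+\delta\le V_{\Gamma_t}+\rho e_k+\delta\le V_t+\rho e_k+\delta.$$

Backward induction yields $V_t\le U_t\le V_t+(T-t)(\delta+\rho e_k)$. ∎

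### Proof of Lemma 5

Let $m=\lfloor1/(256\eta^2)\rfloor$, so that $m\ge1$ and $m\ge1/(512\eta^2)$. Divide $[k]$ into $\ell=\lceil k/m\rceil$ blocks of size at most $m$.

Fix $x\in\mathbb R^k$, with blocks $x_1,\dots,x_\ell$, and let $\sigma$ be uniform on $\{\pm1\}^k$. The sum $\sigma_r\cdot x_r$ over block $r$ has second moment $\|x_r\|_2^2$ and fourth moment at most $3\|x_r\|_2^4$. The Paley–Zygmund inequality and symmetry give

$$\Pr\big[\sigma_r\cdot x_r\ge\|x_r\|_2/2\big]\ge3/32.$$

The blocks are independent. Hence, with probability at least $\pi=(3/32)^\ell$,

$$\sigma\cdot x\ge\frac12\sum_r\|x_r\|_2\ge\frac{\|x\|_1}{2\sqrt m}\ge8\eta\|x\|_1.$$

For each $x$, the inequality $\sigma\cdot x\ge8\eta\|x\|_1$ defines a halfspace in $\sigma$. The ε-net theorem supplies one set $\Sigma$ of sign vectors meeting all these halfspaces. Since $k\le\ell\min\{k,m\}$, there is an absolute $D\ge3$ with

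$$|\Sigma|\le\min\{k,m\}\,D^\ell.$$

For $\sigma\in\Sigma$, put $g=(\sigma-(\sigma\cdot u)\mathbf1)/8$. Its entries lie in $[-\frac14,\frac14]$, and $g\cdot p=\sigma\cdot(p-u)/8$. This proves (2).

It remains to count the vectors. Choose $c_0\le\min\{1/D,\ 1/(2048\ln D)\}$. If $k\le m$, then $|\Sigma|\le kD\le N$. Otherwise

$$\ell\le2k/m\le1024c_0\ln(e+\eta^2N),$$

so $D^\ell\le\sqrt{e+\eta^2N}$. By (4), $|\Sigma|\le m\eta^2N\le N$. ∎

### Proof of Proposition 6

We construct vectors in $[-\frac12,\frac12]^S$. Adding $\frac12$ to all entries preserves gaps and exposure. A construction on fewer than $d$ states is extended by duplicating a state.

**A baseline.** Take $\Gamma=\{0\}$ and the $d$ vectors defined by $\alpha_s\cdot b=(b(s)-\frac34)/2$. Each has gap $1/8>\epsilon$, and a belief exposes at most one of them. This gives $W=d$. It is now enough to achieve $\ln W=\Omega(\ln\Lambda_\kappa)$ and take the better of the two constructions.

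**A counting criterion.** Our other families are indexed by words $w\in[q]^k$ with $q\ge16$. They have the following property.

> **(P)** For each belief $b$ there is a word $\hat w$ such that, whenever $b$ exposes $\alpha_w$, the words $w$ and $\hat w$ agree in at least $k/2$ positions.

A union bound over sets of positions shows that $b$ exposes at most a fraction $2^kq^{-k/2}\le q^{-k/4}$ of the family. We may therefore take $W=q^{k/4}$.

Let $\nu=\kappa/d$. Fix an absolute $\nu_0\ge1$ so large that, for all $\nu>\nu_0$, the integer $q=\lfloor\nu^{1/7}\rfloor$ satisfies $q\ge16$ and $2^{13}\ln(q+1)\le q$.

**Case 1: $\nu\le\nu_0$.** Put $c_1=\min\{c_0/64,\ 1/(16\nu_0)\}$ and $k=\lfloor c_1\kappa\rfloor$. If $k=0$, then $\ln\Lambda_\kappa=O(\ln d)$ and the baseline suffices.

Otherwise let $q=\lfloor d/k\rfloor\ge16$ and $\eta=8\epsilon$. Lemma 5 applies, because $k\le c_0\kappa/64$. Use the states $[k]\times[q]$, and write $p_j=\sum_ab(j,a)$. Let $\Gamma$ consist of the vectors of Lemma 5, with entry $g_j$ at every state $(j,a)$. Define

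$$\alpha_w\cdot b=\eta\Big(\sum_jb(j,w_j)-\frac34\Big).$$

At the uniform belief on $\{(j,w_j):j\in[k]\}$, we have $V=0$ and $\alpha_w\cdot b=2\epsilon$. This proves property 1.

For (P), let $\hat w_j$ maximize $b(j,\cdot)$, and let $J=\{j:w_j\ne\hat w_j\}$. For $j\in J$ we have $b(j,w_j)\le p_j/2$. If $|J|>k/2$, then

$$\sum_jb(j,w_j)\le1-\frac12\sum_{j\in J}p_j<\frac34+\frac12\|p-u\|_1.$$

Hence $\alpha_w\cdot b<\eta\|p-u\|_1\le V(b)$, which proves (P).

Since $\kappa\le2k/c_1$, the estimates (3) give $\ln\Lambda_\kappa=O(k\ln q)=O(\ln W)$.

**Case 2: $\nu>\nu_0$.** Products of polygons are a standard source of hard polytopes; see, for example, König [2014]. Here they must be placed in the simplex using few α-vectors with bounded entries.

*Parameters.* Put $q=\lfloor\nu^{1/7}\rfloor$ and $\mu=2^{-13}q^{-6}\epsilon^{-2}$. From $\kappa\le d/\epsilon$ we get $1/\epsilon\ge\nu\ge q^7$, so $\mu\ge1$. Let $m$ be the largest power of two not exceeding $\min\{d/4,\mu\}$. Set $\ell=\lfloor d/(4m)\rfloor$ and $k=m\ell$, so that $d/8\le k\le d/4$.

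We claim that

$$m(q+1)^\ell\le N.\tag{5}$$

If $d/4\le\mu$, then $\ell=1$ and $m(q+1)\le d\nu=\kappa\le N$. Otherwise $m>\mu/2$, and

$$\ell\le\frac d{2\mu}=\frac{2^{12}q^6\epsilon^2\kappa}{\nu}\le\frac{2^{12}}q\ln(e+\epsilon^2N).$$

The choice of $\nu_0$ gives $(q+1)^\ell\le\sqrt{e+\epsilon^2N}$. Now (4) and $m\le\epsilon^{-2}$ prove (5).

*Coordinates.* Use the $4k$ states $[m]\times[\ell]\times\{1,2\}\times\{+,-\}$. For $r\in[\ell]$, define $x_r,x_r'\in\mathbb R^m$ by

$$x_r(i)=b(i,r,1,+)-b(i,r,1,-),\qquad x'_r(i)=b(i,r,2,+)-b(i,r,2,-).$$

Let $h_1,\dots,h_m$ be the rows of a Hadamard matrix, that is, orthogonal vectors in $\{\pm1\}^m$. With $\xi=2\ell q^2\sqrt m$, put

$$y_{jr}=\xi\,h_j\cdot x_r,\qquad z_{jr}=\xi\,h_j\cdot x'_r.$$

Every pair of arrays $y,z$ with entries in $[-q^2,q^2]$ comes from a belief. Indeed, $x_r=(\xi m)^{-1}\sum_jy_{jr}h_j$ satisfies

$$\|x_r\|_1\le\sqrt m\,\|x_r\|_2=\frac{\|y_{\cdot r}\|_2}{\xi}\le\frac1{2\ell},$$

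and likewise for $x_r'$. The positive and negative parts of these vectors use total mass at most 1. Split any remaining mass equally between one $+$ state and its $-$ partner.

*Vectors.* Let

$$\varphi(y)=\max_{a\in\{0,\dots,q\}}\big((2a+1)y-a(a+1)\big).$$

This function interpolates $y^2$ at the integers $0,\dots,q+1$. For $a\in[q]$, the pieces indexed by $a-1$ and $a$ give

$$\varphi(a)=a^2,\qquad\varphi(y)\ge2ay-a^2+|y-a|.\tag{6}$$

With $\lambda=1/(8q\xi)$ and $w\in[q]^{m\times\ell}$, define

$$V(b)=\lambda\max_j\sum_r\big(\varphi(y_{jr})-z_{jr}\big),$$

$$\alpha_w\cdot b=\frac\lambda m\sum_{j,r}\Big(2w_{jr}y_{jr}-w_{jr}^2-z_{jr}+\frac14\Big).$$

The function $V$ is a maximum of $m(q+1)^\ell\le N$ affine functions. An affine function on $B$ is an α-vector whose entries are its values at the corners. At a corner, for each fixed $j$, exactly one of the $2\ell$ numbers $y_{jr},z_{jr}$ is nonzero, and it equals $\pm\xi$. Thus the entries of the vectors of $V$ and of each $\alpha_w$ have absolute value at most

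$$\lambda\big((2q+1)\xi+\ell q(q+1)\big)\le\lambda(2q+2)\xi\le\tfrac12.$$

*Verification.* Take a belief with $y_{jr}=w_{jr}$ and $z_{jr}=w_{jr}^2$. There $V=0$, while $m\le\mu$ gives

$$\alpha_w\cdot b=\frac{\lambda\ell}4=\frac1{64q^3\sqrt m}\ge\sqrt2\,\epsilon.$$

This proves property 1.

At an arbitrary belief, bound the maximum over $j$ from below by the average and apply (6):

$$V(b)-\alpha_w\cdot b\ge\frac\lambda m\sum_{j,r}\Big(|y_{jr}-w_{jr}|-\frac14\Big).$$

If $b$ exposes $\alpha_w$, then $\sum_{j,r}|y_{jr}-w_{jr}|\le k/4$. At least $k/2$ positions therefore have $|y_{jr}-w_{jr}|<1/2$. This proves (P), with $\hat w_{jr}$ an element of $[q]$ nearest to $y_{jr}$.

Finally, $\ln W\ge(d/32)\ln q$, whereas (3) gives $\ln\Lambda_\kappa\le d\ln(e(1+\nu))=O(d\ln q)$. ∎

### Proof of Theorem 7

The upper bound is Proposition 2.

For the lower bound, take $\Gamma$, $\mathcal H$ and $W$ from Proposition 6. Any finite set of vectors can be realized as the α-vectors of $F$: use one action per vector, with that vector as its reward, and make all later rewards zero. Consider the instance $F=V$ and the instances

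$$F_\alpha(b)=\max\{V(b),\ \alpha\cdot b\},\qquad\alpha\in\mathcal H.$$

Ties within $\Gamma$ are broken by the same rule in all of them.

Suppose a solver uses at most $n$ backups. Fix its random choices and run it on $F=V$. Its queries and its output are at most $n+1$ beliefs, which together expose at most a fraction $(n+1)/W$ of $\mathcal H$. For every other $\alpha$, the run on $F_\alpha$ is identical. It returns a belief with gap 0 although $G>\epsilon$, and so fails.

Averaging over the random choices and a uniform $\alpha\in\mathcal H$ gives $(n+1)/W\ge2/3$. Since $W\ge4$, we have $n\ge2$. Therefore $n^3\ge3(n+1)/2\ge W\ge\Lambda_\kappa^c$. ∎

### Proof of Theorem 8

*Part 1.* Let $X$ be the test set of Proposition 2. Applying Definition 2 to linear functions shows that the halfspaces $\alpha\cdot b\le V(b)$, for $b\in X$, have the required intersection.

Conversely, take $\Gamma$ from Proposition 6. The set $C_\Gamma$ is closed under decreasing coordinates. Every halfspace containing it can therefore be written as $\alpha\cdot b\le\beta$, with $b\in B$ and $\beta\ge V(b)$. Such a halfspace excludes only vectors that $b$ exposes. All of $\mathcal H$ lies outside $C_\Gamma+\epsilon\mathbf1$, so at least $W$ halfspaces are needed.

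*Part 2.* Use the same $\Gamma$ with $F=V$, so that $G=0$. If $n<W$, some $\alpha\in\mathcal H$ is exposed by none of $b^1,\dots,b^n$. It is nonnegative and so belongs to $\tilde C^n$. Hence $\hat g>\epsilon$, and FBB cannot stop.

*Part 3.* The upper bound follows from Proposition 2. For the lower bound, let $k=\lfloor\min\{d,c_0\kappa/64\}\rfloor$. There is nothing to prove if $k=0$. Otherwise take $\Gamma$ from Lemma 5 with $\eta=8\epsilon$, duplicate states as needed, and let $F=\max\{V,\eta\}$. Adding $\frac12$ to all vectors puts them in $[0,1]^S$.

The uniform distribution has gap $\eta>\epsilon$. A distribution $p$ supported on at most $k/2$ states has $\|p-u\|_1\ge1$. By (2), it has $V\ge\eta$ and therefore gap 0. ∎

### Proof of Theorem 9

**The formula.** Dinur [2007] gives a constant $\gamma\in(0,\frac12)$ and a polynomial-time reduction from 3-SAT to itself with the following properties. It multiplies the number of clauses by a polylogarithmic factor and preserves satisfiability. If the input is unsatisfiable, every assignment violates at least a fraction $2\gamma$ of the output clauses.

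Duplicate some clauses so that their number is $M=\ell^{2\theta+2}$ for an integer $\ell$. For large formulas this at most doubles their number, so the violated fraction remains at least $\gamma$. Under (H), the resulting promise problem has no $O(2^{M^{1-\delta}})$ algorithm for any $\delta>0$.

Set $m=\ell^{2\theta}$, $k=m\ell$, $\eta=1/(16\ell^\theta)$ and $\epsilon=\gamma\eta/2$. Divide the clauses into $k$ groups of $\ell$ clauses.

**An explicit penalty.** A list of $\operatorname{poly}(m)$ vectors $v\in\{\pm1\}^m$ whose coordinates are unbiased and four-wise independent can be built in polynomial time [Alon *et al.*, 1986]. For such a list, Hölder's inequality and the fourth moment bound give $\mathbb E_v|v\cdot x|\ge\|x\|_2/\sqrt3$.

Take all $\sigma=(\tau_1v,\dots,\tau_\ell v)$ with $\tau\in\{\pm1\}^\ell$. For $x\in\mathbb R^k$, split into $\ell$ blocks of size $m$,

$$\max_\sigma\sigma\cdot x\ge\mathbb E_v\sum_r|v\cdot x_r|\ge\frac{\|x\|_1}{2\sqrt m}=8\eta\|x\|_1.$$

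As in Lemma 5, we obtain a list $g_1,\dots,g_N\in[-\frac14,\frac14]^k$ satisfying (2), with $N=2^\ell\operatorname{poly}(m)$.

**The POMDP.** There are four kinds of states:

- a *core* state $(j,\chi)$ for each group $j$ and each choice $\chi$ of one literal from every clause of that group;
- one state for each literal;
- $N$ *marker* states;
- a sink.

There are $N$ *stop* actions, all leading to the sink. Stop action $i$ pays $g_i(j)$ at $(j,\chi)$ and $\frac12$ at marker $i$. In addition, stop action 1 pays $\eta$ at positive literals, and stop action 2 pays $\eta$ at negative literals.

There is also a *probe* action. At $(j,\chi)$ it pays $-(1-\gamma)\eta$ and moves to the literal that $\chi$ selects in a uniformly random clause of group $j$. From any other state it moves to the sink.

All other rewards are zero. On entering a literal state, the agent observes its variable but not its sign. Every other observation is blank.

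The value at the last time-step is represented exactly by the reward vectors. Let $\Gamma$ be the reward vectors of the $N$ stop actions, which are also their α-vectors at time 0. After a probe from the core, the best final action guesses the sign of the literal from its variable. Hence $F=\max\{V,Q\}$, where

$$Q(b)=\eta\max_\psi\sum_{(j,\chi)}b(j,\chi)\big(f_\psi(j,\chi)-1+\gamma\big).$$

Here $\psi$ ranges over truth assignments, and $f_\psi(j,\chi)$ is the fraction of the $\ell$ selected literals that $\psi$ makes true.

**The gap.** Suppose the formula is satisfiable. Fix a satisfying assignment and select a true literal in every clause. At the uniform belief on the resulting $k$ core states, $V=0$ and $Q=\gamma\eta$. Thus $G>\epsilon$.

Suppose it is unsatisfiable. Let $b$ be supported on the core, with group weights $p$. The number $f_\psi(j,\chi)$ is at most the fraction of group $j$ that $\psi$ satisfies. The uniform average of these fractions is at most $1-\gamma$. Hence

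$$Q(b)\le\eta\|p-u\|_1\le V(b).$$

Mass outside the core contributes zero to $Q$ and a nonnegative amount to every stop vector. By homogeneity, $Q\le V$ on all of $B$. Thus $G=0$.

**The run of α-min.** Start at marker 1, where the backup returns stop vector 1. While some stop vector $i$ is missing, the gap at marker $i$ is $\frac12$. At every belief, $Q$ exceeds the current value function by at most $\eta+\frac14<\frac12-\epsilon$. Therefore, at any belief whose gap is within $\epsilon$ of the largest, the backup returns a missing stop vector. The first $N$ vectors selected are exactly $\Gamma$.

**The running time.** The instance has size $L=2^{\Theta(\ell)}$ and is built in time $2^{O(\ell)}\le2^{O(\sqrt M)}$. Thus $\epsilon=\Theta((\log L)^{-\theta})$ and $\epsilon^{-2}\log L=\Theta(k)$. We may assume $\delta<1$. Since $M=k\ell$ and $k\ge\sqrt M$, an algorithm with the stated running time would solve the promise problem in time

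$$2^{O(\ell k^{1-\delta})}=2^{O(Mk^{-\delta})}\le2^{O(M^{1-\delta/2})},$$

which contradicts (H). ∎
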